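# Secretive interaction under Ockham's razor. Groups and thresholds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference; Interactive learning; Secrecy; Program size

**Abstract.** We ask when a player can learn a whole group of consistent, accountable and simpleminded players, without any of them settling on finitely many correct codes for his behaviour. We work in an optimal Gödel numbering, where a simpleminded player obeys a *razor*: a strictly increasing recursive bound on the size of his final codes, in terms of the size of the best one. Fix the razors $B_1,\dots,B_s$ of the $s\ge1$ simpleminded members, up to additive shifts. We prove that every such group can be secretively learned by a player with razor $A$ if and only if $A$ outgrows the largest composition of the $B_i$. The same composition gives, up to a shift, the worst-case complexity of the behaviour of a secretive learner.

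## 1. Introduction and motivation

In identification in the limit [6], the data do not react to the conjectures of the learner. Montagna and Osherson [9] removed this assumption, and Case and Kötzing [2] found that learning then carries a risk: some players can only be learned by those who give their own behaviour away.

Skapinakis [13] showed that methodological restrictions weaken this defence. A consistent, an accountable or a simpleminded player can be learned by someone whom he fails to learn with finitely many codes [13, Theorems 4.1, 4.3 and 4.4]. These theorems concern one restricted player and place no restriction on the learner. That paper ends by asking which *combinations* of restricted players allow secretive learning. We answer this for one learner facing a group, under the restrictions studied there.

The answer is governed by the function

$$B^*(n)=\max_{\pi}\;B_{\pi(s)}\circ\dots\circ B_{\pi(1)}(n),$$

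where $B_1,\dots,B_s$ are the razors of the simpleminded members and $\pi$ ranges over permutations. The consistent and accountable members do not appear in it, however many they are.

Sample results, under the conventions of Section 2: every such group can be secretively learned by a consistent and Popperian player; for a simpleminded learner, the threshold for secrecy is exactly $B^*$, up to shifts; against a group with an $n$-bit code, a secretive behaviour of complexity $B^*(n+O(1))$ always exists, and complexity $B^*(n-O(1))$ may be needed. For instance, a learner whose codes may be $\alpha$ times longer than necessary can always keep his secret from players with factors $\beta_1,\dots,\beta_s$ (and arbitrary additive constants) exactly when $\alpha>\beta_1\cdots\beta_s$.

Identification with nearly minimal programs goes back to Freivalds [4]. Kinber [7] proved that it is restrictive (see also Chen [3]), and Ambainis, Case, Jain and Suraj [1] studied non-recursive bounds. Teams of learners were studied by Smith [14]. The quantitative results closest to ours are those of Legg [8], on the simplest sequence that a predictor misses, and of Vereshchagin [15], on lists containing a short program for a function. In these works the target does not react. Here, the learner has to find short codes for behaviours that depend on those very codes, and the group can use the size of his conjectures against him.

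## 2. Background

We follow Rogers [11] for computability, Osherson, Stob and Weinstein [10] for learning strategies, and [13] for interaction. We write $f[m]$ for the array $f(0),\dots,f(m-1)$ and $\operatorname{len}(\sigma)$ for the length of an array $\sigma$. Tuples are coded bijectively, with $\langle x_1,\dots,x_r\rangle_i=x_i$.

A *player* is a total recursive function. We consider a player $h$, the *learner*, interacting with a *group* $G=(g_1,\dots,g_r)$, where $r\geq1$. Everyone outputs $0$ at stage $0$ and, at each later stage, receives the earlier outputs of all the others. The resulting sequences of outputs,

$$X(h,g_1,\dots,g_r)=(p,q_1,\dots,q_r),$$

are the *behaviours* of the players. At stage $m$, the conjecture of $h$ about $g_i$ is $p(m)_i$, and the conjecture of $g_i$ about $h$ is $q_i(m)_1$. The other coordinates of $q_i(m)$ are conjectures about the other members.

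A player XBc-*learns* another if almost all his conjectures about that player are codes for that player's behaviour. He XFEx-*learns* him if, moreover, he uses finitely many codes, and XEx-*learns* him if the codes converge.

**Definition 2.1.** A player $h$ *secretively learns* a group if he XFEx-learns every member and no member XFEx-learns him.

We use XFEx because a single consistent player can already XBc-learn everyone who learns him [13, Theorem 4.2].

Any sequence $p$ with $p(0)=0$ determines *responses* $q_1^p,\dots,q_r^p$ of the group, and $q_i^p(m)$ is computable from $p[m]$. A *history* is a non-empty initial segment of such a sequence. Every recursive $p$ with $p(0)=0$ is the behaviour of some learner, so we will often construct $p$ first and $h$ afterwards.

### 2.1. Sizes and the recursion theorem

We identify numbers with binary strings, in length-lexicographic order. The *size* $|e|$ of a code is its length, and the *complexity* of a recursive function $f$ is

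$$C(f)=\min\{|e|:\phi_e=f\}.$$

Throughout, $\phi$ is an optimal Gödel numbering [12], in the following form. It is acceptable, and there are recursive functions $S$ and $\kappa$, with $S$ injective, such that

$$\phi_{S(u,w)}(x)=\phi_u(w,x)\qquad\text{and}\qquad |S(u,w)|\le |w|+\kappa(u).$$

For an example, take any acceptable $\psi$, put $\phi_{1^u0w}(x)=\psi_u(w,x)$, and let the remaining strings code the empty function.

We use Kleene's Recursion Theorem (KRT) [11]: for every partial recursive $\Phi$, there is $u$ such that $\phi_u(w,x)=\Phi(u,w,x)$.

### 2.2. The players

A player is *consistent* if, in every interaction, each of his conjectures at a stage $m\ge1$ computes the first $m$ values of its target. He is *accountable* if each such conjecture is defined at some $x\ge m$, and *Popperian* if each is total. Popperian players are accountable.

**Definition 2.2.** A *razor* is a strictly increasing recursive function $B:\mathbb N\to\mathbb N$. A player *$B$-learns* another, whose behaviour is $f$, if almost all his conjectures about him are codes for $f$ of size at most $B(C(f))$. A player is *$B$-simpleminded* if, in every interaction, he $B$-learns everyone he XBc-learns.

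This expresses the bound $b(\min(f))$ of [13] in terms of sizes. As in identification theory [3,4], we impose the bound when learning succeeds. Note that $B$-learning implies XFEx-learning.

Every razor satisfies

$$n\le B(n)\qquad\text{and}\qquad B(n)+d\le B(n+d).\tag{1}$$

Compositions of razors are razors, and so is $B^*$, which we take to be the identity when $s=0$. The *shift* of $B$ by $c$ is the razor $B^{+c}(n)=B(n+c)$. We say that $A$ *outgrows* $B$ if for every $d$ there is $n$ with $A(n)>B(n+d)$.

A *$(B_1,\dots,B_s)$-group* is a group of $r\ge s$ players in which $g_i$ is $B_i$-simpleminded for $i\le s$, and each remaining member is consistent or accountable.

## 3. Groups of special players

### 3.1. Secretive learning

We first deal with the consistent and accountable members, adapting the arguments of [13, Theorems 4.1 and 4.3]. Each index $j>s$ is marked with one of these two types.

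**Lemma 3.1.** *Let $G$ be a group whose members $g_j$, for $j>s$, have the marked types. From a code for $G$, a history $\sigma$ and numbers $a_0\ne a_1$, one can compute a sequence $D(\sigma,a_0,a_1)$, continuing $\sigma$ with values in $\{a_0,a_1\}$, such that no $g_j$ with $j>s$ XFEx-learns a player with this behaviour. If $r=s$, the continuation is constant.*

**Proof.** If $r=s$, repeat $a_0$. Otherwise, treat $g_{s+1},\dots,g_r$ cyclically. Suppose that it is the turn of $g_j$ and that the current history has length $m$.

If $g_j$ is marked accountable, compute his conjecture $e$ about $h$ at stage $m$, and search for $x\ge m$ with $\phi_e(x)\downarrow$. Extend the history by values in $\{a_0,a_1\}$ so that it differs from $\phi_e$ at $x$.

If $g_j$ is marked consistent, take $l$ with $2^l>m+1$. The $2^l$ extensions by $l$ values lead to pairwise different conjectures at stage $m+l$. Choose one whose conjecture was not made at any of the stages $0,\dots,m$.

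Each $g_j$ thus makes infinitely many wrong conjectures or infinitely many different ones. □

Against a single simpleminded player one can follow Kinber [7]: his small codes are refuted or left undefined, while his large codes are made *too* large, by defining a small code for the target. Against several, a size may be small for one member and large for another. We will therefore control $C(p)$ from both sides, placing it at a level that none of them covers.

The construction restarts a finite, but very large, number of times. To keep our codes short, we name each restart after the code that caused it (compare the counting of restarts in [15]), and arrange that this code also reveals the parameter of the construction.

Fix $r\ge1$ and $0\le s\le r$, razors $B_1,\dots,B_s$ and the marked types. Fix also a position $k\ge1$, a proper subset $F$ of $\{1,\dots,r\}$, numbers $f_i$ for $i\in F$, and a partial recursive map $z\mapsto(G_z,\tau_z)$. Call $z$ a *seed* if $G_z$ is (a code for) a group of $r$ players with the marked types and $\tau_z$ is a history with $\tau_z(k)=z$. Nothing is assumed about the first $s$ members.

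**Lemma 3.2.** *There is a constant $d$ such that, for every seed $z$, some recursive $p$ extending $\tau_z$ has the following properties when played by $h$ against $G_z$.*

1. *No $g_i$ with $i\le s$ $B_i$-learns $h$, and no $g_j$ with $j>s$ XFEx-learns $h$.*
2. *$C(p)\le B^*(|z|+d)$.*
3. *From some stage on, $p$ takes at most two values, and only one if $r=s$. Their $i$th coordinates are $f_i$ if $i\in F$, and codes for $q_i^p$ of size at most $B^*(|z|+d)$ if $i\notin F$.*
4. *For $m\ge\operatorname{len}(\tau_z)$ and $i\notin F$, the conjecture $p(m)_i$ is a code for a total function extending $q_i^p[m]$.*

**Proof.** The construction has a parameter $u$, which will be chosen by KRT. Put

$$n=|z|,\qquad c=\kappa(u)+r+3,\qquad T=B^*(n+s(c+1)).$$

The construction is divided into *epochs*. Each has a *name* $\nu$, which is a binary string, and an *opening* $\sigma$, which is a history. For $1\le i\le r$, $b\in\{0,1\}$ and $\theta\geq|\nu|-1$, reserve the codes

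$$Q(\nu,i,b)=S(u,1^i0b\nu),\qquad P(\theta,\nu)=S(u,0^{\theta+2-|\nu|}1\nu).$$

The second argument of $S$ determines the kind of code and all its parameters. Also,

$$|P(\theta,\nu)|\le\theta+c,\qquad |Q(\nu,i,b)|\le T+c\ \text{ if }|\nu|\le T+1.\tag{2}$$

For $i\le s$, let $I_i(\theta)$ be the interval $[\theta,B_i(\theta+c)]$.

> **Algorithm 3.1:** Controlling the complexity of a behaviour.
>
> **Input** $u,z$.
>
> 1. Set $\nu:=0z$ and $\sigma:=\tau_z$. No code is cancelled.
> 2. Begin an epoch with name $\nu$ and opening $\sigma$. For $b\in\{0,1\}$, let $a_b$ have $i$th coordinate $f_i$ if $i\in F$, and $Q(\nu,i,b)$ otherwise. Let $p_\nu=D(\sigma,a_0,a_1)$.
> 3. For $t=0,1,2,\dots$, do the following.
>    - For $n\le\theta\le T$, let $o_\theta(t)$ be the largest $l\le t$ such that, for every $i\le s$, there are at least $l$ stages $m\le t$ with $|q_i^{p_\nu}(m)_1|\notin I_i(\theta)$.
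>    - For $\gamma\le T$, let $x_\gamma(t)=\operatorname{len}(\sigma)+\max\{o_\theta(t):n\le\theta\le\gamma\}$, where $\max\emptyset=0$.
>    - Look for an uncancelled $e$ with $|e|<T$ such that $\phi_e(k)=z$ and $\phi_e(x_{|e|}(t))\downarrow$, both within $t$ steps.
>    - If there is one, cancel the least such $e$ and put $x=x_{|e|}(t)$. Take the least $b$ with $a_b\ne\phi_e(x)$, set $\sigma:=p_\nu[x]\cdot a_b$ and $\nu:=1e$, and go to 2.

Since $F$ is proper and $S$ is injective, $a_0\ne a_1$. Thus, for every $u$ and every seed $z$, Lemma 3.1 applies and each step terminates. No name is used twice, and all names have length at most $T+1$. Within an epoch, $x_\gamma(t)$ is non-decreasing in both $\gamma$ and $t$.

We now give the reserved codes their meaning. To compute $\Phi(u,w,y)$, read a name $\nu$ from $w$ and recover $z$: directly if $\nu=0z$, and as $\phi_e(k)$ if $\nu=1e$. Run Algorithm 3.1 on $u,z$ until an epoch named $\nu$ begins. Then:

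- if $w=1^i0b\nu$, return $q_i^{p_\nu}(y)$;
- if $w=0^{\theta+2-|\nu|}1\nu$, continue until $x_\theta(t)>y$ at some time $t$ of this or a later epoch $\nu'$, and return $p_{\nu'}(y)$.

By KRT, fix $u$ with $\phi_u(w,y)=\Phi(u,w,y)$. Neither $u$ nor $c$ depends on the seed. For every epoch $\nu$ that occurs, $Q(\nu,i,b)$ is a code for the total function $q_i^{p_\nu}$.

Only finitely many codes can be cancelled, so there is a last epoch. Let $p$ be its sequence $p_\nu$. Each opening extends the previous one, so all are initial segments of $p$. In particular, no cancelled code computes $p$.

Call a level $\theta\ge n$ *free* if, against $p$, each $g_i$ with $i\le s$ infinitely often makes a conjecture about $h$ whose size is outside $I_i(\theta)$. For $\theta\le T$, this says that $o_\theta(t)\to\infty$ in the last epoch.

*Claim 1. There is a free level $\theta\le T$.*

Let $\theta_0=n$. If $\theta_j$ is not free, choose $i_{j+1}\le s$ such that almost all conjectures of $g_{i_{j+1}}$ have size in $I_{i_{j+1}}(\theta_j)$, and put $\theta_{j+1}=B_{i_{j+1}}(\theta_j+c)+1$. These intervals are disjoint, so no member is chosen twice. Hence $\theta_j$ is free for some $j\le s$. By induction and (1),

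$$\theta_j\le B_{i_j}\circ\dots\circ B_{i_1}(n+j(c+1))\le T.$$

From now on, let $\theta$ be the least free level.

*Claim 2. $C(p)\ge\theta$.*

Suppose that $\phi_e=p$ and $|e|<\theta$. Then $e$ is never cancelled and $\phi_e(k)=z$. No level up to $|e|$ is free, so $x_{|e|}(t)$ is eventually constant in the last epoch. Since $\phi_e$ is total, the search in step 3 eventually succeeds and another epoch begins, a contradiction.

*Claim 3. $C(p)\le\theta+c$.*

Let $\nu$ be the last name of length at most $\theta+1$. It exists because $|0z|=n+1$. We show that, at any time $t$ of an epoch $\nu'$ from $\nu$ onwards, $p_{\nu'}[x_\theta(t)]$ is an initial segment of $p$.

This is clear if $\nu'$ is the last epoch. Otherwise, $\nu'$ ends at a time $t'\ge t$ with the cancellation of some $e$, and $|e|>\theta$ by the choice of $\nu$. The next opening extends $p_{\nu'}[x_{|e|}(t')]$, and $x_{|e|}(t')\ge x_\theta(t)$, as required.

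Thus $P(\theta,\nu)$ never gives a value different from that of $p$. It is total, as $x_\theta(t)\to\infty$ in the last epoch. The claim follows from (2).

If some $g_i$ with $i\le s$ $B_i$-learned $h$, then, by Claims 2 and 3, almost all his conjectures would have size in

$$[C(p),B_i(C(p))]\subseteq I_i(\theta).$$

This contradicts the freeness of $\theta$. Together with Lemma 3.1, it proves property 1.

Put $d=s(c+1)+c$, so that $T+c\le B^*(n+d)$. Property 2 follows from Claims 1 and 3, and property 3 from (2), applied to the last epoch. Finally, for $m\ge\operatorname{len}(\tau_z)$, the value $p(m)$ is one of the values $a_b$ of an epoch $\nu$ with $p_\nu[m]=p[m]$. For $i\notin F$, its $i$th coordinate computes $q_i^{p_\nu}$, which extends $q_i^p[m]$. This is property 4. □

A first consequence is that no combination of these restrictions prevents secretive learning, even by a learner who is consistent and Popperian.[^1]

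**Theorem 3.3.** *Every $(B_1,\dots,B_s)$-group can be secretively learned by a consistent and Popperian player. If $r=s$, this player can be chosen to XEx-learn all the members.*

**Proof.** Let $G$ be the group, let $e_0$ be a code for the zero function and let $z=\langle e_0,\dots,e_0\rangle$. Apply Lemma 3.2 with $k=1$, $F=\emptyset$, $G_z=G$ and $\tau_z=(0,z)$. Let $h$ output $p(m)$ as long as he has received the responses $q_i^p[m]$. On any other input, he conjectures the data received, extended by zeros.

By property 4 and the choice of $z$, he is consistent and Popperian. By property 3, he learns every member in the required sense. By property 1 and Definition 2.2, no member XFEx-learns him. □

A simpleminded learner has a further difficulty. His codes are measured against the complexity of the responses, so the group may try to keep these simple. We show that each member either stops reacting or can be forced into a complex behaviour.

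**Theorem 3.4.** *If the razor $A$ outgrows $B^*$, then every $(B_1,\dots,B_s)$-group can be secretively learned by an $A$-simpleminded player. If $r=s$, this player can be chosen to XEx-learn all the members.*

**Proof.** It is enough to find a recursive behaviour $p$, eventually constant if $r=s$, with which the learner $A$-learns every member and is XFEx-learned by none. Indeed, let $h$ follow $p$ while he receives the responses $q_i^p$, and conjecture the empty function after any deviation. In any interaction he then $A$-learns everyone or learns no one, so he is $A$-simpleminded.

Say that $g_i$ is *frozen* at a history $\sigma$ if $q_i^p$ is the same for all $p$ extending $\sigma$. He is then frozen at every extension of $\sigma$. Choose $\sigma$ so that the set $F$ of indices of frozen members is maximal. For $i\in F$, the common response is recursive, and we let $f_i$ be its least code.

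Suppose first that all members are frozen. With $a=\langle f_1,\dots,f_r\rangle$, consider the sequences $\sigma\cdot j\cdot a\cdot a\cdots$, for $0\le j\le r$. Each member makes the same conjectures against all of them, so he XBc-learns at most one. One of the $r+1$ sequences is therefore learned by nobody, and it is the required $p$.

Now suppose that $F$ is proper, and put $k=\operatorname{len}(\sigma)$. For each $n$, we compute histories $\tau_z$ extending $\sigma\cdot z$, for all $z$ with $|z|=n$, with the following property. Whenever $z\ne z'$ and $i\notin F$, the responses of $g_i$ to $\tau_z$ and $\tau_{z'}$ disagree at a stage determined by both histories.

To do so, start with $\tau_z=\sigma\cdot z$ and treat the triples $(z,z',i)$ in turn, searching for extensions of the two current histories that produce a disagreement. The search succeeds. As $g_i$ is not frozen at the current $\tau_z$, two extensions of it give different responses at some stage, and any long enough extension of $\tau_{z'}$ disagrees there with one of them.

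Apply Lemma 3.2 to these histories, with $G_z$ always the given group. We obtain a constant $d$ and, for each $z$, a behaviour $p_z$. Choose $N$ such that

$$A(N)>B^*(N+r+d),$$

and put $n=N+r$. For each $i\notin F$, the $2^n$ responses $q_i^{p_z}$ with $|z|=n$ are pairwise different, so fewer than $2^N$ of them have complexity below $N$. Since $r2^N\le2^n$, some $z$ of size $n$ satisfies $C(q_i^{p_z})\ge N$ for all $i\notin F$.

Take $p=p_z$. For $i\notin F$, the final conjectures about $g_i$ are correct and have size at most

$$B^*(n+d)<A(N)\le A(C(q_i^p)).$$

For $i\in F$, they are correct and minimal. By property 1, no member XFEx-learns the learner. □

### 3.2. Secrecy fails

We now show that the growth condition of Theorem 3.4 cannot be weakened. Freivalds and Wiehagen [5] proved that a recursive function can be identified from an upper bound on one of its codes. We need a version of this in which the final code is hardly longer than the bound. The empty string is denoted by $\varepsilon$.

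**Lemma 3.5.** *There are a constant $c_1$, an injective recursive function $E(b,w)$, for bits $b$ and strings $w$, and a recursive function $W(N,\sigma)$ such that:*

1. *$E(0,w)$ and $E(1,w)$ compute the same function, which is empty if $w=\varepsilon$;*
2. *$|E(b,W(N,\sigma))|\le N+c_1$;*
3. *if $C(p)\le N$, then $W(N,p[m])$ converges to some $w$ such that $E(b,w)$ is a code for $p$.*

**Proof.** Given $N$, enumerate the tree of all arrays that are initial segments of some $\phi_e$ with $|e|\le N$, listing each array after its prefixes. Colour the nodes as they appear. The root gets the first colour, the first child of a node inherits the colour of that node, and each later child gets a new colour. The nodes of any one colour form a chain.

At every moment, there are as many colours as leaves. Different leaves are incompatible, so they come from different codes. Hence there are fewer than $2^{N+1}$ colours, and we name them by strings of length $N+1$.

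For $w\ne\varepsilon$, let $\phi_{u_0}(bw,x)$ run this enumeration with $N=|w|-1$, wait for a node of colour $w$ and length greater than $x$, and return its $x$th entry. For $w=\varepsilon$, let it diverge. Put $E(b,w)=S(u_0,bw)$ and $c_1=\kappa(u_0)+2$. Let $W(N,\sigma)$ be the colour of the longest prefix of $\sigma$ enumerated within $\operatorname{len}(\sigma)$ steps, the root being present from the start.

If $C(p)\le N$, every prefix of $p$ is enumerated. A colour abandoned along $p$ never returns, so almost all prefixes of $p$ have the same colour $w$. All nodes of that colour are then prefixes of $p$, which gives property 3. □

A simpleminded player must also *avoid* learning behaviours that are too simple for his codes. Let $\lambda_M(m)$ be the largest $l\le m$ such that some code of size below $M$ computes each entry of $p[l]$ within $m$ steps, with $\lambda_0=0$. There is an *$M$-alarm* at stage $m\ge1$ if $\lambda_M(m)>\lambda_M(m-1)$. Alarms are decidable from $p[m]$, and there are infinitely many $M$-alarms exactly when $C(p)<M$.

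A member *watches* $[M,N]$ at stage $m$ if his conjecture about $h$ is $E(b,w)$ for some bit $b$, where $w=\varepsilon$ if there is an $M$-alarm and $w=W(N,p[m])$ otherwise. Suppose that he watches $[M,N]$ from some stage on. Then:

- **(W1)** if $M\le C(p)\le N$, he XFEx-learns $h$, and he XEx-learns $h$ if he always takes $b=0$;
- **(W2)** if he XBc-learns $h$, then $C(p)\ge M$ and almost all his conjectures have size at most $N+c_1$.

Intuitively, a learner who obeys a razor reveals a range in which his own complexity must lie. The group will divide this range into consecutive intervals, one for each member.

**Theorem 3.6.** *Let $s\ge1$ and suppose that the razor $A$ does not outgrow $B^*$. Then there are a constant $c$ and players $g_1,\dots,g_s$, with each $g_i$ being $B_i^{+c}$-simpleminded, such that any learner who $A$-learns $g_1$ is XFEx-learned by one of them.*

**Proof.** Fix $d$ with $A(n)\le B^*(n+d)$ for all $n$. The members always conjecture the empty function about each other, and their conjectures about $h$ will depend only on the outputs of $h$.

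As in [2] and [13, Theorem 3.3], we make $p$ recoverable from $q_1$. Since the codes must stay short, we send only one bit at each stage. For $m\ge1$, let $b_m$ be the $m$th bit of

$$1^{p(0)}0\,1^{p(1)}0\,1^{p(2)}0\cdots,$$

which is determined by $p[m]$. Every conjecture about $h$ at stage $m$ will have the form $E(b_m,w)$. As $E$ is injective, one fixed algorithm then computes $p$ from a code for $q_1$. Hence

$$C(p)\le C(q_1)+c_2,\tag{3}$$

where $c_2$ does not depend on how the strings $w$ are chosen.

The group has a parameter $\gamma$, to be fixed below. Put $K=\gamma+d+c_2$.

> **Algorithm 3.2:** Sharing the possible complexities of a learner.
>
> **Input** $p[m]$.
>
> 1. Reject each pair $\langle L,m_0\rangle$ for which, at some stage $m'$ with $m_0\le m'<m$, there was an $L$-alarm or $|p(m')_1|>A(L+\gamma)$.
> 2. Let the *candidate* $\langle L,m_0\rangle$ be the least pair not rejected.
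> 3. If $m=1$, or the candidate differs from that of stage $m-1$, every member conjectures $E(b_m,\varepsilon)$.
> 4. Otherwise, take the first permutation $\pi$ attaining the maximum in $B^*(L+K)$. Put $N_0=L+K$ and $N_j=B_{\pi(j)}(N_{j-1})$. For $1\le j\le s$, the member $g_{\pi(j)}$ watches $[N_{j-1}-K,N_j]$, using the bit $b_m$.

A candidate always exists, as pairs with $m_0\ge m$ are not rejected. Moreover, $q_1$ is computable uniformly from $\gamma$ and a code $e$ for $p$. Writing these as the single string $1^{|\gamma|}0\gamma e$, we obtain $C(q_1)\le C(p)+2|\gamma|+c_3$, with $c_3$ independent of $\gamma$ and $p$. Fix $\gamma$ such that $\gamma\ge2|\gamma|+c_3$. Then, in every interaction,

$$C(q_1)\le C(p)+\gamma.\tag{4}$$

We first check that the members are simpleminded. They never learn each other. If $g_i$ XBc-learns $h$, then the candidate stabilizes, by step 3. For the final candidate, let $i=\pi(j)$. By (W2), $C(p)\ge N_{j-1}-K$, and almost all conjectures of $g_i$ have size at most

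$$N_j+c_1=B_i(N_{j-1})+c_1\le B_i(C(p)+K+c_1).$$

So $c=K+c_1$ works.

Now suppose that $h$ $A$-learns $g_1$. By (4), almost all his conjectures about $g_1$ have size at most $A(C(p)+\gamma)$. There are only finitely many $C(p)$-alarms, so some pair $\langle C(p),m_0\rangle$ is never rejected. Rejection is permanent, so the candidate stabilizes on a pair $\langle L,m_0\rangle$ that is never rejected.

There are then finitely many $L$-alarms, which gives $L\le C(p)$. Also, some correct conjecture about $g_1$ has size at most $A(L+\gamma)$. By (3) and (1),

$$N_0-K=L\le C(p)\le A(L+\gamma)+c_2\le B^*(L+K)=N_s.$$

For the least $j\ge1$ with $C(p)\le N_j$, we have $C(p)\in[N_{j-1}-K,N_j]$. By (W1), $g_{\pi(j)}$ XFEx-learns $h$. □

Provided that $A(n)-n$ is unbounded, this group does not succeed merely by being impossible to $A$-learn. The proof of Theorem 3.4, with $s=r$ and every $B_i$ the identity, shows that all the members of any group can then be $A$-learned by one $A$-simpleminded player.

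The two theorems give the exact threshold.

**Corollary 3.7.** *For $s\ge1$ and razors $A,B_1,\dots,B_s$, the following are equivalent:*

1. *for every $c$, every $(B_1^{+c},\dots,B_s^{+c})$-group can be secretively learned by an $A$-simpleminded player;*
2. *$A$ outgrows $B^*$.*

**Proof.** By (1), any composition of the $s$ shifted razors is at most $B^*(n+sc)$ at $n$. If $A$ outgrows $B^*$, Theorem 3.4 therefore applies for every $c$. Otherwise, take the group of Theorem 3.6. An $A$-simpleminded player who XFEx-learns $g_1$ also $A$-learns him, and so is learned back. □

For rationals $\alpha,\beta_i\ge1$ and razors $A(n)=\lfloor\alpha n\rfloor$ and $B_i(n)=\lfloor\beta_in\rfloor$, the condition is $\alpha>\beta_1\cdots\beta_s$. For instance, with razor $8n$ one can keep a secret from two players with razor $2n+O(1)$, joined by any number of consistent and accountable players, but not always from three.

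The order of composition matters in general. For $B_1(n)=2n$ and $B_2(n)=n^2$, the two compositions are $2n^2$ and $4n^2$, and the threshold is $4n^2$.

## 4. The price of secrecy

Against a consistent or an accountable player, the learners of [13] are computed from the code of that player. Their behaviour is thus no more complex than that code, up to a constant. We show that simpleminded players can demand much more, even from an unrestricted learner.

A *code* for a group is a number $z$ with $\phi_z(i,\cdot)=g_i$ for $1\le i\le r$.

**Theorem 4.1.** *Fix $r$ and razors $B_1,\dots,B_s$, with $s\le r$. There is $c$ such that every $(B_1,\dots,B_s)$-group of $r$ players with a code of size $n$ is secretively learned by a player whose behaviour satisfies $C(p)\le B^*(n+c)$.*

**Proof.** Apply Lemma 3.2 with $k=1$, $F=\emptyset$, $\tau_z=(0,z)$ and $G_z$ the group with code $z$. Take the largest of the constants obtained for the finitely many markings of types. □

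For the matching lower bound, we treat the simplest behaviours by supplying the number of total programs of bounded size, as in Legg [8, Lemma 4.2]. The razors are not shifted here.

**Theorem 4.2.** *Fix $s\ge1$ and razors $B_1,\dots,B_s$. There is $c$ such that, for every $n\ge c$, some $(B_1,\dots,B_s)$-group of $s$ players has a code of size at most $n$ and the following property: every learner whose behaviour satisfies $C(p)\le B^*(n-c)$ is XEx-learned by one of its members.*

**Proof.** Let $N\ge sc_1$, and let $v$ be the number of codes of size at most $N$ that compute total functions. Take the first permutation $\pi$ attaining the maximum in $B^*(N-sc_1)$, and put

$$N_0=N,\qquad N_j=B_{\pi(j)}(N_{j-1})-c_1.$$

By induction and (1), $N_j\ge B_{\pi(j)}\circ\dots\circ B_{\pi(1)}(N-jc_1)$. In particular, $N_s\ge B^*(N-sc_1)$.

The members conjecture the empty function about each other. The member $g_{\pi(j)}$ watches $[N_{j-1},N_j]$, with $b=0$, subject to one exception for $g_{\pi(1)}$.

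At stage $m$, this member runs all codes of size at most $N$ for $m$ steps on each input below $m$. He selects the $v$ codes that converge on the longest initial segments, breaking ties by order. If some selected code has not given a value contradicting $p[m]$, he conjectures the least such code instead of watching.

From some stage on, the selected codes are exactly the total ones. Thus, if $C(p)\le N$, then $g_{\pi(1)}$ converges to the least code for $p$, which respects any razor. If $C(p)>N$, he eventually always watches his interval.

Suppose that $g_{\pi(j)}$ eventually always watches and that he XBc-learns $h$. By (W2), his final codes have size at most

$$N_j+c_1=B_{\pi(j)}(N_{j-1})\le B_{\pi(j)}(C(p)).$$

So each $g_i$ is $B_i$-simpleminded. If $N<C(p)\le N_s$, take the least $j\geq1$ with $C(p)\le N_j$. Then $g_{\pi(j)}$ XEx-learns $h$, by (W1). Hence every learner with $C(p)\le B^*(N-sc_1)$ is XEx-learned by some member.

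Finally, $v<2^{N+1}$, so a string of exactly $N+1$ bits specifies both $N$ and $v$. The group therefore has a code of size at most $N+c_4$, with $c_4$ independent of $N$. Take $N=n-c_4$ and $c=c_4+sc_1$. □

In particular, knowing the code of a simpleminded player is in general not enough to find someone who learns him secretively.

**Corollary 4.3.** *Suppose that $B^*(n)-n$ is unbounded. Then no partial recursive function maps every code for a $(B_1,\dots,B_s)$-group of $s$ players to a code for a player who secretively learns that group.*

**Proof.** Given such a function, the behaviour of the learner could be computed uniformly from the code $z$ of the group, so that $C(p)\le|z|+O(1)$. For the groups of Theorem 4.2, this gives $B^*(n-c)<n+O(1)$ for all $n\ge c$, a contradiction. □

## 5. Conclusion

Consistent, accountable and simpleminded players can all be secretively learned, but they behave differently in groups. Adding a consistent or an accountable member does not move the threshold of Corollary 3.7, and changes only the constant in Theorem 4.1. Adding a simpleminded member composes the bound with his razor. The resulting function measures both how far from minimal the codes of a secretive learner must be allowed to be, and how complex his behaviour may have to be.

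We considered a single learner, and razors that are recursive. If several simpleminded learners share the task, their razors may also combine, and it would be interesting to find the corresponding threshold. Another direction is given by the limit-recursive bounds of [1], for which the algorithms above can no longer compute the intervals they use. Does composition still describe the strength of a group in that setting?

[^1]: For $r=s=1$ and our numberings, Theorem 3.3 strengthens [13, Theorem 4.4], which we do not use. In the last case of the proof given there, the final conjecture of the learner simulates a computation that does not halt. Keeping the conjectures $Q$ separate from the possibly partial codes $P$ avoids this difficulty.
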